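\documentclass[onecolumn,english]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\de}{\mathrm d}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{The jamming exponents hold in the whole non-convex jammed phase of the linear perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spherical perceptron with linear cost has been predicted to be jamming-critical in a two-dimensional region of its phase diagram. We prove this for the ground state with Gaussian patterns, taking the thermodynamic limit first. At every point of the non-convex jammed phase the contact density is isostatic, and replica symmetry is broken continuously near overlap one. Small positive and negative gaps both have exponent $\gamma_J\simeq0.41269$. The forces, defined through a vanishing smoothing of the cost, have exponent $\theta_J\simeq0.42311$ at both edges of their support. Exponents are meant in the logarithmic sense, for cumulative distributions. We start from the known Parisi formula and the known scaling solution, and show that this solution is the one selected. The proof uses a short list of numerically evaluated inequalities between explicit functions of one variable.
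\end{abstract}
\maketitle

{\it Introduction --}
At the jamming point of spheres, small gaps and weak forces follow power laws that govern the mechanical response \cite{Wy12}. Replica theory gives their exponents $\gamma_J$ and $\theta_J$ \cite{CKPUZ}, and finds the same values at the satisfiability threshold of the non-convex perceptron \cite{FP16,FPSUZ}. With a harmonic cost these singularities disappear upon compression.

Franz, Sclocchi and Urbani \cite{FSU} proposed that with a linear cost they survive in a whole jammed phase. They found four power laws there: for positive gaps, for negative gaps, and at the two edges of the force distribution. Later simulations gave similar results for linear spheres \cite{FSU20}. The theory in \cite{FSU} makes two assumptions. The first is that replica symmetry breaking (RSB) is continuous near overlap one. The second is that the solution of the RSB equations approaches a scaling form.

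Three rigorous results have appeared since. Parisi and Zamponi \cite{PZ} derived $\gamma_J=1/(2+\theta_J)$ within the scaling equations. The Parisi formula of \cite{GR00} was proved in \cite{OAI1}. Finally, Ref.~\cite{OAI2} established the exponents at one point of the jamming line, the threshold at margin $-1$, by a computer-assisted contraction for rescaled limits.

Here we prove both assumptions of \cite{FSU}, and the four power laws, at every point of the non-convex jammed phase. We borrow from \cite{OAI2} the overall plan: a martingale formulation, exclusion of RSB steps near the endpoint, rescaled limits, and comparison of small masses with the susceptibility. The only statements we use from that work are the existence of the scaling profile and the value of its exponent. The selection of that profile is proved here.

\medskip
{\it The model --}
Let $|\underline w|^2=N$ and let $\underline\xi^\mu$, $\mu\le M=\lfloor\alpha N\rfloor$, be independent standard Gaussian vectors. The gaps and the cost are
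\begin{equation}
h_\mu=\underline\xi^\mu\cdot\underline w/\sqrt N-\sigma,\qquad
H_\e=\sum_\mu U_\e(h_\mu),\qquad U_\e(h)=\max_{0\le f\le1}\Big(-fh-\frac\e2f^2\Big).
\end{equation}
The linear cost is $H_0$. For $\e>0$, $H_\e$ is the smoothed cost of \cite{FSU}, and the forces are $f_\mu=-U'_\e(h_\mu)\in[0,1]$. Put $e=\lim N^{-1}\min H_0$.

Let $Z$ be Gaussian with mean $-\sigma$ and variance one, and $Z_-=\max(-Z,0)$. The \emph{non-convex jammed phase} is the set of $(\alpha,\sigma)$ where $e>0$ and no $\chi>0$ satisfies both
\begin{equation}
\alpha\,\E\min(\chi,Z_-)^2=1,\qquad \alpha\,\Prob(0<Z_-<\chi)\le1 .
\label{RS}
\end{equation}
These are the replica symmetric equation and its stability condition \cite{GG91}, so this is the RSB-UNSAT region of \cite{FSU}. By Gaussian integration by parts, it contains every jammed point with $\sigma\le0$ and, for each $\sigma$, all large $\alpha$.

Write $\phi,\Phi$ for the standard normal density and distribution function. According to \cite{OAI2}, there is $a_*\in(0.2936533,\,0.2936535)$ with the following two properties. First, the equation
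\begin{equation}
\tfrac12\mathcal M''+\big(\tfrac z2+a_*\mathcal M\big)\mathcal M'+\big(a_*-\tfrac12\big)\mathcal M=0
\label{profile}
\end{equation}
has a solution with $-1\le\mathcal M'\le0$, $\mathcal M''>0$ and $\phi(z)-z\Phi(-z)\le\mathcal M\le\phi/\Phi$. Second, with $\mathcal B=z/2+a_*\mathcal M$, the lowest eigenvalue of $-\frac12\partial_z^2+\frac12(\mathcal B^2+\mathcal B')$ on $L^2(\mathbb R)$ equals $a_*$. The jamming exponents are
\begin{equation}
\gamma_J=1-2a_*,\qquad 1+\theta_J=\frac{2a_*}{1-2a_*}.
\end{equation}

\medskip
{\it Results --}
The symbol $\asymp$ means that the ratio stays between positive constants, which may depend on $(\alpha,\sigma)$.

\begin{theorem}\label{main}
At each point of the non-convex jammed phase there are random variables $g\in\mathbb R$ and $f\in[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] The empirical gap distribution in a ground state of $H_0$ converges weakly, in probability, to the law of $g$. The empirical force distribution in a ground state of $H_\e$ converges to the law of $f$ when $N\to\infty$ and then $\e\to0$.
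\item[(ii)] $\Prob(g=0)=\Prob(0<f<1)=1/\alpha$.
\item[(iii)] As $x\downarrow0$,
\begin{align*}
\Prob(0<g\le x)\asymp\Prob(-x\le g<0)&=x^{1-\gamma_J+o(1)},\\
\Prob(0<f\le x)\asymp\Prob(1-x\le f<1)&=x^{1+\theta_J+o(1)}.
\end{align*}
\item[(iv)] The zero temperature Parisi functional \eqref{Pfun} has a unique maximizer $\lambda(q)$. The order parameter $y=-\de\lambda/\de q$ is continuous and strictly increasing near $q=1$, and $\lambda(q)=(1-q)^{a_*+o(1)}$.
\end{enumerate}
\end{theorem}

{\it Theory --}
The main step is the choice of scale. Put $s=1-q$ and regard $\lambda$ as a function of $s$. Gaps fluctuate with variance $s$ and forces with variance $\int_0^s\lambda^{-2}$. We use the intermediate clock, which treats gaps and forces symmetrically:
\begin{equation}
\mathrm e^\tau=\int_0^s\frac{\de s'}{\lambda},\qquad T=\lambda\,\mathrm e^\tau,\qquad z=\frac h{\sqrt T},\qquad c(\tau)=\frac{\de\ln\lambda}{\de\tau}=y\,\mathrm e^\tau .
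\label{clock}
\end{equation}
Let $X(\tau,z)$ and $Y=X-z$ be the rescaled mean gap and mean force at cavity field $z$, and let $P(\tau,z)$ be the density of that field. Primes denote $z$-derivatives. We write
\begin{equation}
u=X',\quad v=1-u,\quad n=u-v,\quad R=X+Y,\quad B=\tfrac12(z+cR),\quad b=-P'/P .
\end{equation}
Where RSB is continuous, the Parisi equations and the marginality condition read
\begin{gather}
\partial_\tau X=\tfrac12X''+BX'-\tfrac{1+c}2X,\qquad -\partial_\tau P=\tfrac12P''-(BP)',\label{flow}\\
\int Pu'^2\,\de z=2c\int Puv^2\,\de z.\label{marg}
\end{gather}
An \emph{entire solution} is a solution of \eqref{flow} on $\mathbb R^2$ that satisfies \eqref{marg} for almost every $\tau$, and such that
\begin{itemize}
\item $0\le c\le2/3$, and $c\,\mathrm e^{-\tau}$ is non-increasing;
\item $X,Y\ge0$, $0\le u\le1$, $u'\ge0$, and $\min(X,Y)\le C_L\mathrm e^{-L|z|}$ for every $L$, uniformly in $\tau$;
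\item $P>0$, and $b$ is bounded and non-negative.
\end{itemize}

\begin{theorem}\label{rigid}
Every entire solution has $c(\tau)=c_0:=a_*/(1-a_*)\simeq0.41574$.
\end{theorem}

The proof expresses $c-c_0$ exactly through its values at other scales. In the clock \eqref{clock} the influence of smaller scales is weak. The leading influence of larger scales is a negative feedback, and half of our bound on it can be absorbed by positivity. What remains is a convolution of norm less than $0.93$.

Appendix~\ref{A} relates ground states to the Parisi equations. Appendix~\ref{B} proves that RSB is continuous near $q=1$ and that all small-scale limits are entire solutions. Appendix~\ref{C} proves Theorem~\ref{rigid}, and Appendix~\ref{D} completes Theorem~\ref{main}. Both theorems use the one-variable inequalities of Appendix~\ref{E}. These were checked by ordinary numerical evaluation, not by interval arithmetic.

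\medskip
{\it Conclusions --}
The ground state of the linear perceptron has the jamming exponents throughout its non-convex jammed phase, with no tuning of parameters. Theorem~\ref{rigid} involves neither $\alpha$ nor $\sigma$, which is why the exponents do not vary. Our results do not cover the local minima found by descent algorithms, the convergence of the amplitudes, or linear spheres in finite dimension.

\appendix
\section{Dictionary between ground states and the Parisi equations}\label{A}

Let $W_q$ be a Brownian motion on $[0,1]$ and $Z=W_1-\sigma$. For $\xi\in L^2$, let $\xi_q$ be its conditional expectation at time $q$, and put
\[
\|\xi\|_\lambda^2=\lambda(0)\,\xi_0^2+\int_0^1\lambda(q)\,\de\E\xi_q^2 .
\]
Let $\mathcal C$ be the cone of positive, concave, non-increasing functions on $[0,1)$. For $\lambda\in\mathcal C$ define
\begin{equation}
\mathcal P_U(\lambda)=\alpha V_U(\lambda)-\frac12\int_0^1\frac{\de q}\lambda,\qquad
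V_U(\lambda)=\inf_{g\in L^2}\Big\{\E U(g)+\frac12\|g-Z\|^2_{1/\lambda}\Big\}.
\label{Pfun}
\end{equation}
Related control formulations appear in \cite{AC,MZ,OAI2}.

\begin{lemma}\label{energy}
If $U$ is Lipschitz and bounded below, then $N^{-1}\min\sum_\mu U(h_\mu)\to\sup_{\mathcal C}\mathcal P_U$ in probability.
\end{lemma}
\begin{proof}
For bounded continuous $U$, the main theorem of \cite{OAI1} gives the limiting free energy at inverse temperature $\beta$ as
\[
\sup_y\Big\{\alpha\inf_F\E\Big[U\Big(Z+\int_0^1yF\Big)+\frac12\int_0^1yF^2\Big]-\frac12\int_0^1\Big(\frac1\lambda-\frac1{\beta(1-q)}\Big)\de q\Big\}.
\]
Here $y:[0,1]\to[0,\beta]$ is non-decreasing, $\lambda=\int_q^1y$, and $F$ is progressively measurable. The adjoint of the map $F\mapsto\int yF$ is $\xi\mapsto(\xi_q)$, and $\E\int y\xi_q^2=\|\xi\|^2_\lambda$. The inner infimum is therefore $V_U(\lambda)$.

Let $\beta\to\infty$. Testing with $\min(\lambda,\beta(1-q))$ gives the lower bound $\mathcal P_U(\lambda)$. For the upper bound, replace a trial $\lambda$ by $\lambda+\delta$. This lowers $V_U$ by at most $\delta\,\mathrm{Lip}(U)^2/2$. Moreover, the last integrand above is at least $(\lambda+\delta)^{-1}-(\beta(1-q)+\delta)^{-1}$, and the integral of the second term tends to zero.

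With probability tending to one, the pattern matrix has norm $O(\sqrt N)$. The free energy and the minimum per coordinate then differ by $O(\beta^{-1}\ln\beta)$. Unbounded $U$ follow by truncation, since $U-\min(U,L)\le U^2/L$.
\end{proof}

{\it The maximizer.}
Write $V,\mathcal P$ for the case $U=U_0$. Convex duality gives
\begin{equation}
V(\lambda)=\max_{0\le f\le1}\big\{-\E fZ-\tfrac12\|f\|_\lambda^2\big\},\qquad V_{U_\e}(\lambda)=V(\lambda+\e).
\label{dual}
\end{equation}
The optimizers $g$ and $f$ are unique. They satisfy $f=0$ on $\{g>0\}$ and $f=1$ on $\{g<0\}$.

Take a maximizing sequence $\lambda_j$. The values $\lambda_j(0)$ are bounded, because $e>0$, $\lambda\ge\lambda(0)(1-q)$, and $V(L(1-q))\to0$ as $L\to\infty$. Along a subsequence, $\lambda_j\to\lambda$ pointwise and the optimizers $f_j$ converge weakly. By Fatou's lemma and weak lower semicontinuity, $\lambda$ is a maximizer and the weak limit is its optimizer $f$. The same argument gives maximizers $\lambda^\e$ for small $\e>0$.

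Put $\chi=\lambda(1^-)$ and $\Gamma(q)=\alpha\E f_q^2-\int_0^q\lambda^{-2}$. Keep $f$ fixed in \eqref{dual} and vary $\lambda$ in the directions $1$, $1-\max(\cdot,q)$ and $\pm\lambda$. This gives
\begin{equation}
\Gamma(1)\ge0,\qquad\chi\Gamma(1)=0,\qquad\int_q^1\Gamma\ge0\quad\text{with equality on }\mathcal S=\operatorname{supp}\de y .
\label{opt}
\end{equation}
Here $\de y$ includes the mass $y(0)$ at the origin. Since $\Gamma(0)>0$, we have $0\notin\mathcal S$. Also $\Gamma=0$ on $\mathcal S\cap(0,1)$. Finally $\int\lambda^{-2}\le\alpha$, so
\begin{equation}
\sqrt s/\lambda\to0\quad\text{as }s\to0 .
\label{sep}
\end{equation}

{\it The equations.}
Put $k=y/\lambda$. By concavity $0\le k\le1/s$. Dynamic programming gives $\lambda f_q=m(s,h_q)$ and $g_q=h_q+\lambda f_q$, where
\begin{equation}
\partial_sm=\tfrac12m_{hh}+km(1+m_h),\quad m(0,h)=\min(\chi,h_-),\qquad \de h_q=km\,\de q+\de W_q,\quad h_0=-\sigma .
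\label{PDE}
\end{equation}
With $u=1+m_h\in(0,1)$ and $v=1-u$, It\^o's formula yields
\begin{equation}
\de g_q=u\,\de W_q,\qquad\de f_q=-\frac v\lambda\,\de W_q,\qquad\de u=kuv\,\de q+u_h\,\de W_q .
\label{ito}
\end{equation}
Denoting $q$-derivatives by dots, we obtain
\begin{equation}
\dot\Gamma=\frac\Omega{\lambda^2},\quad\Omega:=\alpha\E v^2-1,\qquad\dot\Omega=\alpha\E[u_h^2-2kuv^2],\qquad\frac{\de}{\de q}\frac{\alpha\E uv}\lambda=-\frac{\dot\Omega}\lambda .
\label{Omega}
\end{equation}

The maximizer is unique. Indeed, $\mathcal C$ is closed under harmonic means and $\mathcal P$ is concave in $1/\lambda$. Two maximizers must therefore share the same $g$. By \eqref{ito} they share $u$, and hence $k$. They are thus proportional, with the same $\lambda f$. Since $\operatorname{ess\,sup}f=1$ for both, they coincide.

{\it Proof of Theorem~\ref{main}(i).}
Let $\varphi$ be smooth with compact support. Strong convexity in \eqref{Pfun} gives
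\[
\mathcal P_{U_0+t\varphi}(\lambda)\ge e+t\alpha\E\varphi(g)-O(t^2).
\]
Use a ground state of $H_0$ as a trial configuration for $U_0+t\varphi$, with both signs of $t$. Lemma~\ref{energy} then gives $M^{-1}\sum\varphi(h_\mu)\to\E\varphi(g)$.

The same argument shows that the forces of $H_\e$ converge in law to the optimizer $f^\e$ for $\lambda^\e+\e$. As $\e\to0$ these profiles form a maximizing sequence for $\mathcal P$, so $f^\e\to f$ weakly. Let $e_\e$ be the limiting minimum of $H_\e/N$. Inserting $f^\e$ and $f$ in \eqref{dual} gives
\[
\tfrac12\alpha\e\,\E(f^\e)^2\le e-e_\e\le\tfrac12\alpha\e\,\E f^2 .
\]
The convergence is therefore strong in $L^2$.\qed

\section{Continuous replica symmetry breaking near $q=1$}\label{B}

The two scaling regions of \cite{FSU} lie at $h=0$ and $h=-\lambda$. They are exchanged by the exact symmetry $m(s,h)+m(s,-\lambda-h)=\lambda$. We fold the line at the midpoint and work on $x=h+\lambda/2\ge0$. There $u_h\ge0$ by the maximum principle. We write $P$ for the folded density of $h_q$.

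Comparison arguments for \eqref{PDE} are applied first with $\lambda$ frozen on $s\le s_1$. Then $s_1\to0$, and the solutions converge by \eqref{dual}. For upper bounds on $u_h$ one may also start from smooth data with $u$ bounded away from $0$ and $1$.

{\it Localization.}
The function $\sqrt s\,(\phi/\Phi)(h/\sqrt s)$ solves \eqref{PDE} with $k=1/s$ and is a supersolution for smaller $k$. It therefore bounds $m$. Also, $m+h$ is convex on the half-line and vanishes at the midpoint. Hence
\begin{equation}
u\le C\sqrt s/|h|\quad(h<0),\qquad v\le C\mathrm e^{-h^2/4s}\quad(h>0).
\label{loc}
\end{equation}
By \eqref{sep}, $u\to0$ at the midpoint.

{\it Slopes.}
For a function $\omega(u)$ put
\[
\Xi[\omega]=-\omega\,\omega_{uu},\qquad\Theta[\omega]=2uv\,\omega_u/\omega+3n .
\]
Let $T_0=s$ and $T_1=T$, so that $\partial_sT_j=1+jkT_j$. The difference $u_h-\omega(u)/\sqrt{T_j}$ solves a linear parabolic equation with source
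\begin{equation}
\tfrac12\,\omega\,T_j^{-3/2}\big\{1+kT_j(\Theta[\omega]-1+j)-\Xi[\omega]\big\}.
\label{source}
\end{equation}
For $\omega=1.2(uv)^{3/4}$ we have $\Theta=3n/2$ and $\Xi=0.54(2-n^2)/\sqrt{1-n^2}\ge\max(1,\Theta)$. For $\omega=\frac32v(u-0.01)_+^2$ we have $\Xi<1$ and $\Theta\ge1$. This second function vanishes at the midpoint for small $s$, and it lies below the slope of the initial Gaussian step. Thus, for small $s$,
\begin{equation}
\sqrt s\,u_h\le1.2\,(uv)^{3/4},\qquad\sqrt s\,u_h\ge0.18\ \text{ where }u=\tfrac12 .
\label{slopes}
\end{equation}

{\it The density.}
The function $\hat b=-P_x/P$ vanishes at $x=0$ and solves
\begin{equation}
-\partial_s\hat b=\tfrac12\hat b_{xx}-\big(\hat b+k(m-\lambda/2)\big)\hat b_x+kv\hat b+ku_h .
\label{bhat}
\end{equation}
For small $q$ the density is a folded Gaussian, since $0\notin\mathcal S$. The function $-C/\lambda$ is a subsolution, so $\hat b\ge-C/\lambda$. By \eqref{sep},
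\begin{equation}
P=\mathrm e^{\eta h/\sqrt s}\times\text{a non-increasing function of }h,\qquad\eta\to0\text{ as }s\to0 .
\label{mono}
\end{equation}

\begin{lemma}\label{nogap}
In the non-convex jammed phase, $\mathcal S$ contains an interval $(q_0,1)$.
\end{lemma}
\begin{proof}
If $\lambda$ were constant, \eqref{opt} would give $\Gamma(1)=0$ and $\Omega(1^-)\le0$. These are the conditions \eqref{RS}. So $\mathcal S$ is not empty.

Suppose that $q_1\in\mathcal S$ and that $y$ is constant on $(q_1,1)$. Then $\chi>0$ by \eqref{sep}, so $\Gamma(q_1)=\Gamma(1)=0$. By \eqref{Omega}, the quantity $\alpha\E uv/\lambda+\partial_q(\lambda\Gamma)$ is constant on this interval. Integrating shows that the constant is positive. Since $\E uv\to0$ as $q\to1$, we get $\Gamma<0$ near $1$. This contradicts \eqref{opt}, so $\mathcal S$ accumulates at $1$.

Now suppose that $y$ is constant between two points of $\mathcal S$ close to $1$. By \eqref{opt}, either $\Omega\equiv0$ between them, or $\Omega$ takes the signs $-,+,-$ in this order. In both cases $\Omega$ has an interior local maximum. (See \cite{Lop} for this type of argument in the SK model.) On the other hand, $\dot k=k^2$ there, and It\^o's formula gives
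\begin{equation}
\ddot\Omega-2k\dot\Omega=\alpha\,\E\big[u_{hh}^2-6knu_h^2+6k^2u^2v^2\big].
\label{second}
\end{equation}
It suffices to show that the right side is positive.

By \eqref{mono}, we may replace $P$ by $\mathrm e^{\eta h/\sqrt s}\mathbf 1\{u<u_1\}$ with arbitrary $u_1$. The integrand is positive for $u\le\frac12$. So we may take $u_1>\frac12$ and discard the region $u<\delta$. Put $\omega=\sqrt s\,u_h$ and use $u_{hh}^2+6k^2u^2v^2\ge2\sqrt6\,kuv|u_{hh}|$. By \eqref{loc}, the exponential weight causes only errors $o(1)$. It is thus enough to bound from below
\begin{align*}
Q&=\int_\delta^{u_1}\big(2\sqrt6\,uv|\omega_u|-6n\omega\big)\de u\\
&=2\sqrt6\,[uv\omega]_\delta^{u_1}+4\sqrt6\int_\delta^{u_1}uv(\omega_u)_-\,\de u-(6-2\sqrt6)\int_\delta^{u_1}n\omega\,\de u .
\end{align*}
Let $\bar\omega\ge0.18$ be the maximum of $\omega$ on $[\frac12,u_1]$. By \eqref{slopes}, $uv\ge0.784\,\omega^{4/3}$. Integrate this from the maximum point to $u_1$. The result is
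\[
Q\ge3.29\,\bar\omega^{7/3}-0.276\,\bar\omega-O(\delta)\ge0.01-O(\delta).\qedhere
\]
\end{proof}

On $(q_0,1)$ we now have $\Omega=0$. By \eqref{Omega}, the marginality condition \eqref{marg} holds there, $y$ is continuous, and
\begin{equation}
\alpha\E v^2=1,\qquad\E uv=\text{const}\times\lambda .
\label{noether}
\end{equation}
The functions $Y=m/\sqrt T$ and $X=Y+z$, together with the folded density of $z$, solve \eqref{flow}. They do so on a half-line that exhausts $\mathbb R$ as $\tau\to-\infty$.

\begin{lemma}\label{limits}
Every sequence $\tau_j\to-\infty$ has a subsequence along which the translates of $c$, $X$ and $P/P(\tau_j,0)$ converge to an entire solution.
\end{lemma}
\begin{proof}
Suppose that $\sqrt{T_j}\,u_h\le\omega(u)$ for small $s$, and that $\omega^2/(uv^2)$ is increasing. Marginality gives $\int P\,(\omega-2kT_j\,uv^2/\omega)\,\de u\ge0$. The bracket changes sign at most once, from negative to positive. By \eqref{mono} and \eqref{loc},
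\begin{equation}
\limsup_{s\to0}kT_j\le\mathcal R[\omega]:=\int_0^1\omega\,\de u\Big/\;2\!\int_0^1\frac{uv^2}\omega\,\de u .
\label{flat}
\end{equation}

First take $j=0$ and $\omega=0.85\sqrt{uv}$, which is allowed by \eqref{slopes}. This gives $ks\le0.73$ for small $s$. Hence $T\asymp s$, and $\bar c=\limsup c$ is finite.

Next take $j=1$ and any $\vartheta>\max(10/9,\,\bar c/0.6)$. Let $\omega_+$ be the function of Appendix~\ref{E}. By (N1), the source \eqref{source} is negative for $\omega=\sqrt\vartheta\,\omega_+$, and $\omega_+^2/(uv^2)$ is increasing. Then \eqref{flat} and (N3) give $\bar c\le0.596\,\vartheta$. It follows that $\bar c\le2/3$.

For small $s$ and large $C$, the function $C/\sqrt T+Cx/\lambda^2$ is now a supersolution of \eqref{bhat}. So $b$ is bounded above, uniformly for $z\le0$ and asymptotically on every compact set. Further, $B=\frac{1-c}2z+cX$. For each $L$, the function $\mathrm e^{Lz}$ is therefore a supersolution of the equation for $X$ at sufficiently negative $z$. Since $X$ vanishes at the midpoint and is bounded for $z\le0$, we get
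\begin{equation}
\min(X,Y)+uv\le C_L\mathrm e^{-L|z|},\qquad P(\tau,z)\le P(\tau,0)\,\mathrm e^{C|z|}.
\label{tails}
\end{equation}
Helly's theorem for $y=c\,\mathrm e^{-\tau}$ and interior parabolic estimates give a convergent subsequence. Condition \eqref{marg} passes to the limit by \eqref{tails} and \eqref{slopes}. Finally, $b\ge0$ in the limit by \eqref{mono}.
\end{proof}

\section{Selection of the scaling solution}\label{C}

We prove Theorem~\ref{rigid}. Labels (N1)--(N7) refer to Appendix~\ref{E}. Put $\nu_\pm=1\pm c_0$ and $\delta c=c-c_0$.

{\it Step 1. Three identities.}
Let $\mathcal A=\partial_\tau-\frac12\partial_z^2-\partial_z(B\,\cdot)+1$. Direct differentiation of \eqref{flow} gives
\begin{equation}
\mathcal Au'=(1+cn)u',\qquad\mathcal A(uY)=vu',\qquad\mathcal A(vX)=uu' .
\label{LY}
\end{equation}
The propagator of $\mathcal A$ is positive. Over a time $t$ it multiplies integrals by $\mathrm e^{-t}$. Hence a function bounded in $L^1$ for all $\tau$ is recovered from its source by Duhamel's formula.

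Let $S=uY+vX$. From \eqref{LY} we get $S/3\le u'\le5S/3$, a bound in the spirit of \cite{LY}. Write $u'=\omega(\tau,u)$ and $u=\Phi(\psi)$, as in \cite{BL}. Then $S_{uu}=-1/\omega$ and $\phi(\psi)_{uu}=-1/\phi(\psi)$, and both $S$ and $\phi$ vanish at $u=0,1$. Comparing these two equations shows that $\omega/\phi(\psi)$ lies between positive constants.

{\it Step 2. A priori bounds.}
The slope satisfies
\[
2\,\partial_\tau\ln\omega=1+c\,\Theta[\omega]-\Xi[\omega].
\]
Let $\tilde\omega\asymp\phi$ satisfy $\Xi[\tilde\omega]\ge\max(0,\,1+c\,\Theta[\tilde\omega])+\delta$ at all times. Then $\omega\le\tilde\omega$. To see this, multiply $\tilde\omega$ by $(1+\psi^2)^\eta$ with small $\eta$, so that the maximum of $\omega/\tilde\omega$ is attained. While this maximum exceeds one it decreases at a fixed rate. That is impossible for a function bounded on all of $\mathbb R$. Lower bounds are proved in the same way.

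The function $1.32\,uv$ is a strict lower barrier for $c\le2/3$, because $\Xi=2(1.32)^2uv$ and $\Theta=n$. By (N1), $\sqrt{10/9}\,\omega_+$ is a strict upper barrier. Next,
\[
-\partial_\tau b=\tfrac12b''-(b+B)b'-\tfrac{1+cn}2\,b+cu',
\]
so $b\le\sup2cu'/(1+cn)$. By (N2) this gives $b\le0.71$.

Consequently $P\,(u/v)^{p}$ is non-decreasing, with $p=0.71/1.32$. Chebyshev's inequality and \eqref{marg} now give
\[
2c\ge1.32^2\,\frac{\int Puv\,\de u}{\int Pv\,\de u}\ge1.32^2\,\frac{1-p}3>0.26 .
\]
Put $\vartheta=\max(1,\sup c/0.6)$. Since $c\ge0.13$, (N1) shows that $\sqrt\vartheta\,\omega_+$ is an upper barrier. As in \eqref{flat}, $\sup c\le0.596\,\vartheta$, so $\vartheta=1$. Using (N1) and (N2) once more,
\begin{equation}
0.13\le c\le0.6,\qquad\max(\omega_-,\,1.32\,uv)\le\omega\le\omega_+,\qquad0\le b\le0.58 .
\label{box}
\end{equation}
In particular $X_-\le X\le X_+$ and $Y_-\le Y\le Y_+$, as functions of $\psi$.

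We also need
\begin{equation}
(b+B)'\ge(1-c)/2,
\label{convex}
\end{equation}
which says that $\tilde b=b+cX$ is non-decreasing. This function solves
\[
-\partial_\tau\tilde b=\tfrac12\tilde b''-(b+B)\tilde b'-\tfrac{1-c}2\,\tilde b+(c-\partial_\tau c)X .
\]
The measure $c-\partial_\tau c$ is non-negative, $X$ is increasing, and one-dimensional diffusions preserve monotonicity. In the Feynman--Kac formula, the only non-monotone term comes from the bounded function $b$ at a distant time. That term is damped to zero, which proves \eqref{convex}.

{\it Step 3. The scaling solution.}
Put $Y_0(z)=\mathcal M(\sqrt{\nu_+}z)/\sqrt{\nu_+}$, and mark all derived quantities with the index $0$. Equation \eqref{profile} becomes
\begin{equation}
u_0'=\nu_-u_0Y_0+\nu_+v_0X_0 .
\label{soliton}
\end{equation}
So $X_0$ is a stationary solution for $c=c_0$, with Gaussian tails.

Let $P_0$ be the rescaled ground state of the Schr\"odinger operator, multiplied by $\exp\int B_0$. Then $\mathrm e^{c_0\tau}P_0$ solves \eqref{flow}, that is,
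\begin{equation}
b_0'=b_0^2+2B_0b_0-(1-2c_0+c_0n_0).
\label{ric}
\end{equation}
The drift $B_0$ grows linearly at both ends. A solution of \eqref{ric} that is not $O(1/|z|)$ either blows up or approaches $-2B_0$. The latter is excluded by square integrability, so $b_0\to0$ at both ends. The maximum principle then gives $b_0\ge0$. The bounds on $\omega$ in \eqref{box}, and \eqref{convex}, apply to this solution too. We claim that
\begin{equation}
X_0Y_0\le0.2025,\qquad\int|(X_0Y_0)'|\le0.405,\qquad b_0\le0.31,\qquad R_0b_0\le\theta_J .
\label{ref}
\end{equation}
We drop the index $0$ on functions while proving this.

At a maximum of $XY$, \eqref{soliton} gives $uY=vX=u'/2$. So $XY=u'^2/(4uv)\le0.2025$ by (N2).

The function $D=u^2-Xu'$ satisfies $D'+2BD=uX(\nu_+-2c_0v)>0$. If $D$ were negative at a point, it would be negative everywhere to the left. Then $X$ could not have a Gaussian tail. Thus $X$ is log-concave, and the mirror argument applies to $Y$. So $XY$ is unimodal, which gives the second bound.

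At the maximum of $b$ we have both $b\le2c_0u'/(1+c_0n)$ and $b^2+(\nu_+X-\nu_-Y)b=1-2c_0+c_0n$. By (N4), $b\le0.31$.

Finally, $\Lambda=Rb$ satisfies
\[
\Lambda'/R=\Lambda(\Lambda+n)/R^2+2bX-2c_0u-\nu_-(\Lambda-\theta_J).
\]
Suppose $\Lambda>\theta_J$ at some point. There $R>1.364$, so $\min(X,Y)<0.17$. Since $u'\le0.45$, we have $X\ge u^2/0.9$ and $Y\ge v^2/0.9$.
\begin{itemize}
\item If $z<0$, then $u<0.4$, and $X\le u$ because $u'\ge1.32\,uv$. Hence $\Lambda'\le-0.35R(\Lambda-\theta_J)$.
\item If $z>0$, then $n>0.2$ and $2YR<0.47$. Writing $2bX=2\Lambda-2bY$ gives $\Lambda'\ge R(\Lambda-\theta_J)$.
\end{itemize}
In both cases $\Lambda$ grows exponentially away from the origin. This contradicts $b\le0.31$ and proves \eqref{ref}.

{\it Step 4. Influence of smaller scales.}
Define
\[
E=u'-\nu_-uY-\nu_+vX,\qquad\delta R=R-R_0,\qquad A_p(\tau)=\int_0^\infty\mathrm e^{-pt}|\delta c(\tau-t)|\,\de t .
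\]
By \eqref{LY}, $\mathcal AE=\delta c\,nu'$ and $\mathcal Au'\ge0.4\,u'$. Since $\int nu'=0$ and $\int|n|u'=\frac12$,
\begin{equation}
\int E=0,\qquad\int|E|\le\tfrac12A_1,\qquad|E|\le u'A_{0.4}.
\label{Eb}
\end{equation}
Subtracting the equations for $R$ and $R_0$ gives
\begin{equation}
\partial_\tau\delta R=\tfrac12\delta R''+\big((B-\tfrac c4\delta R)\,\delta R\big)'-\delta R+\delta c\,(X_0Y_0)' .
\label{dR}
\end{equation}
Therefore
\begin{equation}
\int\delta R=0,\qquad\int|\delta R|\le0.405A_1,\qquad|\delta R|\le0.1 .
\label{Rb}
\end{equation}
For the last bound, note that $|\delta c|\le0.29$, so each sign of $\delta R$ has area below $0.059$. Since $|\delta R''|\le0.9$, a peak of height $0.1$ would have area above $0.062$.

{\it Step 5. Influence of larger scales.}
Put $\Delta=\frac{c_0}2\int_{-\infty}^z\delta R$ and $\zeta=\ln(P/P_0)-\Delta$. Combining \eqref{flow}, \eqref{ric} and \eqref{dR} gives, up to a function of $\tau$ alone,
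\[
-\partial_\tau\zeta=\tfrac12\zeta''-\tilde B\zeta'-\delta c\,u+\tfrac12\delta c\,G-\Delta,
\]
where
\[
2\tilde B=(b+B)+(b_0+B_0)+\tfrac12\delta c\,R,\qquad G=Rb_0+c_0\big(X_0Y_0-\tfrac14\delta R^2\big).
\]
By \eqref{convex}, $2\tilde B'\ge1-\max(c,c_0)\ge0.4$. By \eqref{ref} and \eqref{Rb}, the oscillation in $z$ of $G$ is at most $0.55$, and that of $\Delta$ is at most $0.043A_1$.

Consider the diffusion $\de z_t=-\tilde B\,\de t+\de W_t$. Under reflection coupling \cite{LR}, half the distance between two copies is dominated by an Ornstein--Uhlenbeck process of rate $0.2$, absorbed at zero. Hence, if $|\varphi(z)-\varphi(z')|\le2\Phi(|z-z'|/2\ell)-1$, then
\[
|\partial_z\E_z\varphi(z_t)|\le K_\ell(t):=\big[2\pi\big((\ell^2+2.5)\,\mathrm e^{0.4t}-2.5\big)\big]^{-1/2}.
\]
Any function of oscillation one qualifies with $\ell=0$. The function $u$ qualifies with $\ell=1/1.305$, because $\psi'\le1.305$. From now on $\ell$ has this value. The integral of $K_\ell$ is $(0.2\pi)^{-1/2}\arcsin(1+0.4\ell^2)^{-1/2}$, so
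\[
\int K_0<1.982,\qquad\int K_\ell<1.413 .
\]
Since $\zeta'$ is bounded, Duhamel's formula has no contribution from $\tau=+\infty$. We obtain
\begin{equation}
\Big|\zeta'(\tau,z)+\int_0^\infty\!K(\tau,z,t)\,\delta c(\tau+t)\,\de t\Big|\le\int_0^\infty\!K_0(t)\big(0.275|\delta c|+0.043A_1\big)(\tau+t)\,\de t ,
\label{zb}
\end{equation}
with $0\le K\le K_\ell(t)$. The sign of $K$ comes from the monotonicity of $u$.

{\it Step 6. An exact formula for $\delta c$.}
Put $I=\int Puv^2$ and $J=\nu_+v^2X-\nu_-u^2Y$. Insert the definition of $E$ in one factor of $u'^2$ and integrate by parts:
\[
\int Pu'^2=\int Pu'E+\frac12\int P\,[(1-c_0n)uv-bJ].
\]
One checks that $J=(uv)'+nE+(z+c_0R)uv$. A second integration by parts and \eqref{ric} give
\[
\int Pb_0J=\int Pb_0nE+\int Puv\,[(b-b_0)b_0+c_0b_0\,\delta R+1-2c_0+c_0n_0].
\]
The test function $uv$ is the one used in \cite{PZ} for the stationary case. Now use \eqref{marg}, together with $n-n_0=\delta R'$ and $b-b_0=-\zeta'-\frac{c_0}2\delta R$. This yields
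\begin{equation}
\delta c=\frac1{2I}\int P\big(u'-\tfrac12b_0n\big)E+\frac{c_0}{4I}\int P\big[nu'+\tfrac12J+(b-\tfrac12b_0)uv\big]\delta R+\frac1{4I}\int P\,(J+b_0uv)\,\zeta' .
\label{master}
\end{equation}

By \eqref{box}, $P(\tau,z)/I\le1/I_-(\psi)$. By (N5) and \eqref{box}, $-0.45\,uv\le J\le0.98\,uv^2$. We bound the three terms of \eqref{master} in turn.

In the first term, split $P(u'-\frac12b_0n)/I$ into its truncation to $[0,2]$ and a remainder. Since $\int E=0$, the truncation contributes at most $\frac12\int|E|$. For the remainder use the pointwise bound in \eqref{Eb} and (N7a). The first term is at most $0.25A_1+0.02A_{0.4}$ in absolute value.

In the second term, the bracket is at most $|n|\omega_++0.83\,uv$ in absolute value. By (N7b) and \eqref{Rb}, this term is at most $0.066A_1$ in absolute value.

In the third term, $\int Puv\le2.04\,I$, by (N6) and because $P$ is non-increasing. The weight $P(J+b_0uv)/4I$ thus has positive part of mass at most $(0.98+0.31\cdot2.04)/4<0.404$. By (N7c) its negative part has mass at most $0.01$. The average of $K$ against this weight therefore differs from $0.197K_\ell$ by at most $0.207K_\ell$.

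{\it Step 7. Conclusion.}
Combining these bounds with \eqref{zb} gives
\[
\Big|\delta c(\tau)+0.197\int_0^\infty K_\ell(t)\,\delta c(\tau+t)\,\de t\Big|\le(\mathcal Q*|\delta c|)(\tau).
\]
Here $\mathcal Q\ge0$ decays exponentially, and
\[
\int\mathcal Q\le0.25+0.05+0.066+0.207\cdot1.413+0.414\cdot1.982\cdot0.318<0.93 .
\]
By the binomial series, $K_\ell$ is a positive combination of decaying exponentials. Its Fourier transform thus has non-negative real part, so the operator on the left does not decrease $L^2$ norms. Multiply the inequality by $\mathrm e^{-\eta|\tau|}$. This weight commutes with both convolutions up to $O(\eta)$. Hence
\[
\|\mathrm e^{-\eta|\tau|}\delta c\|_2\le(0.93+O(\eta))\,\|\mathrm e^{-\eta|\tau|}\delta c\|_2,
\]
and $\delta c=0$.\qed

\section{Isostaticity and the four power laws}\label{D}

Lemma~\ref{limits}, Theorem~\ref{rigid} and the monotonicity of $y$ give $c(\tau)\to c_0$ as $\tau\to-\infty$. Since $\de s=\lambda\,\de\mathrm e^\tau$, the function $\lambda$ is regularly varying in $s$, with index $c_0/(1+c_0)=a_*$. With Lemma~\ref{nogap} and the uniqueness in Appendix~\ref{A}, this proves (iv). It also gives
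\[
w:=\int_0^s\lambda^{-2}\asymp s/\lambda^2=s^{1-2a_*+o(1)} .
\]

By \eqref{noether} and \eqref{tails}, the folded density of $z$ is at most $C\lambda\mathrm e^{C|z|}$, and it is $\asymp\lambda$ on compact sets. Each of the two scaling regions carries a fixed share of this density. Indeed, the unfolded density and its mirror image solve the same linear equation. They are comparable at a fixed time on $[-\lambda-1,1]$. They are also comparable at the ends of this interval for all small $s$, by Harnack's inequality, since the drift is bounded near $h=1$. The maximum principle makes them comparable in between.

By \eqref{ito}, and conditionally on time $q$, the increments $g-g_q$ and $f-f_q$ are sub-Gaussian with variances $s$ and $w$. To the right of the midpoint, $g_q=\sqrt T X$ and $f_q=\sqrt TY/\lambda\le\frac12$. The event
\[
\big\{|g|\le\sqrt s,\ \min(f,1-f)\le\sqrt w\big\}
\]
therefore has conditional probability at most $C\mathrm e^{-z^2/C}$. Its total probability is $O(\lambda)$.

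This event contains $\{0<|g|\le\sqrt s\}$ and $\{0<\min(f,1-f)\le\sqrt w\}$. It also contains $\{g=0,\ f\in\{0,1\}\}$, which is thus a null event.

For the lower bounds, fix a large $L$. From $z\in[L,L+1]$ we reach $0<g\le C\sqrt s$ with probability at least $\frac12$. From $z\in[-L-1,-L]$ we reach $0<f\le C\sqrt w$ with probability at least $\frac12$. The mirror statements hold in the other scaling region. By regular variation,
\[
\Prob(0<\pm g\le\sqrt s)\asymp\Prob(0<f\le\sqrt w)\asymp\Prob(0<1-f\le\sqrt w)\asymp\lambda .
\]
Eliminating $s$ proves (iii).

Finally, $|\Prob(g=0\mid z)-v^2|\le C_L\mathrm e^{-L|z|}$ for every $L$, by the same estimates. So $\Prob(g=0)=\E v^2+O(\lambda)$, and (ii) follows from \eqref{noether}.\qed

\section{Numerical inequalities}\label{E}

All functions below are explicit functions of $\psi$, with $u=\Phi(\psi)$, $v=1-u$ and $n=u-v$. Define
\[
r_+=1.105+0.16\,n+0.04\,n^2,\qquad r_-=0.79+\frac{0.23\,(\psi+1)}{\sqrt{(\psi+1)^2+2}},\qquad\omega_\pm=r_\pm\phi .
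\]
For $\omega=r\phi$ one has $\Xi=r(r+\psi r_\psi-r_{\psi\psi})$ and $\Theta=3n+2uv\,(r_\psi/r-\psi)/\phi$. We write $\Xi_\pm,\Theta_\pm$ for their values at $\omega_\pm$. Define also
\[
X_\pm=\int_{-\infty}^\psi\frac u{r_\mp},\qquad Y_\pm=\int_\psi^\infty\frac v{r_\mp},\qquad
I_-(\psi)=\int_{\mathbb R}\frac{uv^2}{r_+}(\psi')\,\exp\Big[-0.58\Big(\int_\psi^{\psi'}\frac1{r_-}\Big)_+\Big]\de\psi' .
\]
The inequalities used above are the following. Square brackets give the tightest computed value.
\begin{enumerate}
\item[(N1)] For $c=0.13$ and $c=0.6$, and hence between them,
\[
\Xi_+\ge1.005+c\,\Theta_+,\qquad0<\Xi_-\le0.995+c\,\Theta_- .
\]
[The smallest values of $|\Xi_\pm-1-c\,\Theta_\pm|$ are $0.011$ and $0.017$.] Moreover $\Xi_+\ge0.903$ [$0.906$] and $\Theta_+\ge(3n-1)/2$. The last inequality says that $\omega_+^2/(uv^2)$ is increasing.
\item[(N2)] $\omega_+$ is at most each of $0.45$, $\ 0.5(1+2n/3)$, $\ 0.483(1+0.6n)$ and $0.9\sqrt{uv}$. [The best prefactors are $0.444$, $0.497$, $0.480$, $0.899$.]
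\item[(N3)] $\mathcal R[\omega_+]\le0.596$. [Jensen's inequality already gives $0.5954$.]
\item[(N4)] For $\psi\le-1$, $\ 2c_0\omega_+/(1+c_0n)\le0.31$ [$0.285$]. For $\psi\ge-1$, the function $d=\nu_+X_--\nu_-Y_+$ satisfies $d\ge-0.62$ [$-0.593$] and $0.31^2+0.31\,d>1-2c_0+c_0n$ [margin $0.012$].
\item[(N5)] $\nu_+X_+/u-\nu_-uY_-/v^2\le0.98$ [$0.96$].
\item[(N6)] $\int uv\,(n_+/r_--n_-/r_+)\,\de\psi\le0.04\int uv^2/r_+\,\de\psi$ [$0.0062$ against $0.0106$]. Here and below $n_\pm=\max(\pm n,0)$.
\item[(N7)] (a) $\displaystyle\int\Big[\Big(\frac{\omega_++0.155\,n_-}{I_-}-2\Big)_++\frac{(0.155\,n-\omega_-)_+}{I_-}\Big]\phi\,\de\psi\le0.04$ [$0.032$].

(b) $|n|\omega_++0.83\,uv\le1.55\,I_-$ [$1.50$].

(c) $\displaystyle\int\frac{(\nu_-u^2Y_+-\nu_+v^2X_-)_+}{r_-I_-}\,\de\psi\le0.04$ [$0.025$].
\end{enumerate}

These were evaluated from tabulated values of the normal law, on the grid below and at further points near the tight ones. For $|\psi|\ge3$ they are controlled by the Gaussian tails. There $|3n-2\psi uv/\phi|$ decreases from $1.167$ to $1$, the $r_\pm$ are close to their limits, and $I_-$ decays only exponentially.

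\begin{center}
\begin{tabular}{r|rrrrrrrrrr}
$\psi$&$\Xi_+$&$\Theta_+$&$\Xi_-$&$\Theta_-$&$\omega_+$&$X_-$&$X_+$&$Y_-$&$Y_+$&$I_-$\\\hline
$-3$&0.966&$-1.166$&0.287&$-1.135$&0.004&0.0004&0.0006&2.92&4.10&0.041\\
$-2.5$&0.958&$-1.200$&0.271&$-1.143$&0.017&0.0020&0.0033&2.42&3.29&0.064\\
$-2$&0.941&$-1.209$&0.257&$-1.105$&0.053&0.0086&0.0134&1.92&2.51&0.099\\
$-1.5$&0.917&$-1.132$&0.298&$-0.971$&0.129&0.030&0.044&1.435&1.81&0.143\\
$-1$&0.907&$-0.889$&0.496&$-0.718$&0.245&0.083&0.115&0.991&1.216&0.189\\
$-0.75$&0.922&$-0.688$&0.639&$-0.549$&0.310&0.130&0.174&0.793&0.967&0.210\\
$-0.5$&0.964&$-0.438$&0.771&$-0.352$&0.370&0.194&0.253&0.617&0.751&0.227\\
$-0.25$&1.044&$-0.153$&0.869&$-0.126$&0.416&0.278&0.353&0.465&0.568&0.241\\
$0$&1.165&0.145&0.933&0.120&0.441&0.381&0.476&0.338&0.417&0.251\\
$0.25$&1.318&0.430&0.972&0.372&0.440&0.503&0.624&0.238&0.296&0.257\\
$0.5$&1.485&0.682&0.995&0.609&0.413&0.643&0.793&0.161&0.203&0.261\\
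$1$&1.753&1.038&1.017&0.980&0.298&0.963&1.191&0.066&0.084&0.264\\
$1.5$&1.842&1.200&1.027&1.174&0.165&1.318&1.644&0.023&0.029&0.265\\
$2$&1.806&1.233&1.032&1.227&0.070&1.691&2.126&0.0065&0.0085&0.265\\
$3$&1.718&1.168&1.036&1.170&0.006&2.45&3.12&0.0003&0.0004&0.265
\end{tabular}
\end{center}

\end{document}
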